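# A Sharp Threshold for Real-Time Personalization with Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can predict how a user responds to a slate of items, but provably fast selection of the slate has been limited to a single attention layer. We determine when it is possible at any fixed depth, for ordered slates with causal masks and arbitrary positional encodings. The answer depends on one number, $\Psi=\min\{d,\ln n\}\,\kappa(d,B)$. Here $n$ is the catalog size, $d\to\infty$ is the head dimension, $B$ bounds the product of query and key norms, and $\kappa$ is an explicit spherical integral. If $\Psi\le(\ln n)^{1-\delta}$, a slate of polylogarithmic length with near-optimal reward per slot can be found in sub-linear time. If $\Psi\ge(\ln n)^{1+\delta}$, the randomized Exponential Time Hypothesis rules out polynomial time, even for one layer. Thus a single layer and any fixed number of layers have the same threshold.

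## 1 Introduction

A personalization platform must choose up to $k$ of its $n$ items for each arriving user, in much less time than it takes to read the catalog. When a transformer scores the slate, the reward of each item depends on all the others. An, Li, Nemala and Visotsky [2] gave a sub-linear time algorithm for this task. It assumes one attention layer, bounded queries and keys of dimension $o(\log n)$, and an attention matrix of approximately constant non-negative rank. Standard sequential recommenders, however, stack several layers and use positions and causal masks [12]. Two questions follow.

**1. Deep Models:** Can such models also be optimized in real time? Theorem 1 (Section 3.2) shows that they can. It covers any fixed number of layers and heads, with feed-forward blocks, causal masks and arbitrary dependence on position. It assumes no bound on the non-negative rank and no monotonicity of rewards. With bounded norms, it runs in sub-linear time in dimension $o(\log n)$ and in polynomial time in every dimension.

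**2. The Limit of Tractability:** What does make the problem hard? We show that it is the *capacity* $\kappa$ of an attention head, roughly the number of tokens that queries can single out. Proposition 1 (Section 3.1) bounds that number, even under a causal mask. Proposition 2 shows that the resulting runtime $\exp(\Psi^{1+o(1)})$ is essentially optimal already for one layer. Theorem 2 states the threshold that follows.

**Literature Review:** The closest work is [2], whose retrieve-then-rank framework we keep. Yu et al. [22] prove that optimizing a discrete prompt is NP-hard, and Alman and Song [1] find a norm threshold for *evaluating* attention. For compressing one given head, Liberty, Andoni and Kleiner [15] and Cohen [8] construct coresets whose size grows like $e^B$. Chen et al. [7] bound the total sensitivity of an unmasked head by $O(e^B)$. Sui, Zhang and Tang [21] show that the approximation rank of attention grows like $B^{d/2}$ in fixed dimension. The capacity $\kappa$ interpolates between these two rates.

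We use several known techniques: enumeration of a sample followed by a relaxation [4], sensitivity sampling [13], bitwise rounding [16], rounding matchings by cutting alternating paths [3], and hashing to retrieve a prescribed range of inner products [5, 6]. The lower bound combines the conflict graph of [10] with routing as in [19].

## 2 Model

Let $\mathbb B^d$ be the Euclidean unit ball of $\mathbb R^d$. Item $i\in[n]$ has a feature vector $p_i\in\mathbb B^{2Hd}$ and a value vector $v_i\in\mathbb B^{d_v}$. A user is a vector $u\in\mathbb B^{d_v}$, where $d_v$ is arbitrary.

A *token* is a pair $t=(i,s)$ of an item and a slot $s\in[k]$. A *slate* is a set $S$ of tokens, no two of which share an item or a slot. Slots may be left empty, and empty slots take no part in attention.

**Definition 1 (Transformer)** *A transformer with $L$ layers, $H$ heads per layer, head dimension $d$, sharpness $B\ge1$ and Lipschitz constant $\Lambda\ge1$ acts on $S$ as follows. Token $t=(i,s)$ starts in state $h^0_t=(p_i,v_i^\top u)$. Each head $a$ of layer $\ell$ maps $h^{\ell-1}_t$ to a query $\mathsf q_{at}\in\mathbb B^d$, a key $\mathsf k_{at}\in\mathbb B^d$ and a value $\mathsf v_{at}$ of norm at most $1$. It outputs*

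$$o_{at}=\frac{\sum_{t'\in S}W_a(t,t')\,\mathsf v_{at'}}{\sum_{t'\in S}W_a(t,t')},\qquad W_a(t,t')=\mathbf 1[t\text{ sees }t']\,e^{B\mathsf q_{at}^\top\mathsf k_{at'}}.$$

*In an unmasked head, $t$ sees every token. In a causal head, it sees those whose slot is at most its own. The next state is $h^\ell_t=\phi_\ell(h^{\ell-1}_t,(o_{at})_a)$, and the reward is $f(h^L_t)\in[-1,1]$. The query, key and value maps, the $\phi_\ell$ and $f$ are $\Lambda$-Lipschitz. They may depend in any way on the slot and on the user.*

This includes residual connections, feed-forward blocks, regularized layer normalization, and learned or rotary positional encodings. The task is

$$\mathrm{OPT}:=\max_{S\text{ a slate}}F(S),\qquad F(S)=\sum_{t\in S}f(h^L_t).\tag{P}$$

A slate is *$\epsilon$-optimal* if $F(S)\ge\mathrm{OPT}-\epsilon k$. The full guarantees in [2, Appendix C] also have an additive term proportional to $k$. When rewards are bounded below by a positive constant and $k\le n$, the additive guarantee gives a multiplicative one.

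The problem of [2] is the case of one unmasked head with no dependence on slots. After rescaling, $B$ is the product of the largest query and key norms.

Our upper bounds count real arithmetic, vector operations and evaluations of the maps at unit cost. They therefore suppress polynomial factors in the width of the model. The notation $\tilde O$ hides polylogarithmic factors in $nk$.

## 3 Theoretical Results

### 3.1 The Capacity of an Attention Head

**Definition 2 (Capacity)** *For $\theta$ uniform on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, let*

$$\kappa=\kappa(d,B)=\frac{e^B}{\mathbb E\,e^{B\theta_1}},\qquad D=\min\{d,\ln n\},\qquad\Psi=D\kappa.$$

We have $\kappa=\Theta(e^B)$ when $d\ge B^2$, and $\kappa=\Theta(B^{d/2})$ when $d$ is fixed (Lemma 1). Our main structural result is the following inequality.

**Proposition 1** *For an integer $r\ge1$, put $\bar\kappa=e^8(3B)^{2r}\kappa^{1+4/r}$. For all $\mathsf q_1,\dots,\mathsf q_N,\mathsf k_1,\dots,\mathsf k_N\in\mathbb B^d$,*

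$$\sum_{1\le j\le i\le N}e^{B\mathsf q_i^\top(\mathsf k_j-\mathsf k_i)}\ \ge\ \frac{N^2}{\bar\kappa}.$$

*Consequently, in any sequence of keys, at most $\bar\kappa/\rho$ keys can receive attention weight above $\rho$ from some query in $\mathbb B^d$, under either mask.*

The inequality is nearly tight. If the $\mathsf q_i=\mathsf k_i$ are independent random unit vectors, the left side has expectation $N+\binom N2/\kappa(d-1,B)$. The difficulty is that only pairs $j\le i$ appear, so each query can point away from all earlier keys.

### 3.2 Fast Optimization with Deep Transformers

We start with the lower bound. The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3SAT on $N$ variables in time $O(2^{cN})$.

**Proposition 2** *Assume rETH. For every $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds. Let $d(n)\le n$ and $B(n)$ be computable in time $n^{O(1)}$, with*

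$$d\to\infty,\qquad(\ln n)^{1+\delta}\le\Psi(n)\le\sqrt n,\qquad\Psi(n+1)\le\Psi(n)^{1+o(1)}.$$

*Then no algorithm finds an $\epsilon$-optimal slate with probability $2/3$ in time $n^{O(1)}\exp(\Psi^{1-\delta})$. This holds with either mask, for $L=1$, $H=2$, $\Lambda=3$, $k\le\Psi$, one fixed user, and maps that ignore the slot.*

Our algorithm matches this bound at every fixed depth.

**Theorem 1** *There is a universal constant $C$ such that the following holds. Let $\epsilon,\delta\in(0,1)$ and $R=(10HB\Lambda)^L/\epsilon$. After preprocessing the catalog in time $\tilde O(n)$, one can find for any user, with probability at least $9/10$, an $\epsilon$-optimal slate in expected time*

$$\tilde O\big(n^{1-R^{-C}}\big)+\exp\!\Big(R^{C/\delta}\,\kappa^{1+\delta}\,(D+\ln k)\Big).$$

Suppose $L,H,B,\Lambda,\epsilon$ are constants. For $d=o(\log n)$ the runtime is $\tilde O(n^{1-\gamma})+n^{o(1)}k^{O(1)}$, with $\gamma>0$ independent of $k$. This extends the runtime guarantee of [2] to deep, ordered models and removes the assumption on non-negative rank. For arbitrary $d$, the runtime is polynomial. When $B$ may grow, we obtain the threshold.

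**Theorem 2** *Fix $\delta\in(0,1)$. Let $d(n)\le n$ and $B(n)$ be computable in time $n^{O(1)}$, with $d\to\infty$. Consider slates with $k\le(\ln n)^{O(1)}$.*

*(a) If $\Psi\le(\ln n)^{1-\delta}$, then for all fixed $L,H,\Lambda,\epsilon$, the algorithm of Theorem 1 takes expected time $n/\exp((\ln n)^{1-o(1)})$ per user.*

*(b) If $\Psi\ge(\ln n)^{1+\delta}$ and rETH holds, then for some fixed $\epsilon>0$ no polynomial-time algorithm finds an $\epsilon$-optimal slate. This holds even for one layer, and even after polynomial-time preprocessing.*

For example, if $d=(\ln n)^\alpha$ with $0<\alpha<1$, the transition occurs at $B=(1-\alpha+o(1))\ln\ln n$. The algorithm has two phases.

**Phase One: Retrieval.** A deep model need not be monotone in the score $v_i^\top u$, so nearest neighbors do not suffice. We instead retrieve up to $k$ items for each cell of feature space and each level of the score.

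**Phase Two: Ranking.** For each head we guess a small weighted sample of the optimal slate. The guess assigns surrogate states to all tokens at all layers. Agreement of a slate with the guess is then a convex condition, and the reward becomes linear. We also guess the few tokens that can attract much attention, solve the convex relaxation, and round it to a slate. Proposition 1 bounds the size of both guesses.

These results locate the boundary of tractability, and we make no claim that the constants are practical. They do not cover sliding-window masks or a requirement that every slot be filled. If the maps ignore the slot, empty slots can be closed up without changing $F$.

## A Proofs in Section 3.1

**Lemma 1** *The capacity is non-decreasing in $d$ and in $B\ge0$. Moreover:*

1. *$e^{B-B^2/(2d+2)}\le\kappa(d,B)\le e^B$, and $\kappa(d,B)=\Theta_d(B^{d/2})$ for $B\ge1$.*
2. *$\kappa(d,B-x)\ge e^{-x}\kappa(d,B)$ for $0\le x\le B$.*
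3. *$\kappa(d+2,B)\le(1+B/(d+1))\,\kappa(d,B)$.*
4. *If $d,n\to\infty$ and $B\ge1$, then $B=\Psi^{o(1)}$.*

**Proof of Lemma 1.** Let $\nu=(d+1)/2$. The moments of $\theta_1$ give

$$M_d(B):=\mathbb E\,e^{B\theta_1}=\sum_{j\ge0}\frac{(B^2/4)^j}{j!\,\nu(\nu+1)\cdots(\nu+j-1)}.$$

Thus $M_d$ increases in $B$, decreases in $d$, and lies between $1$ and $e^{B^2/(4\nu)}$. This gives part 2, monotonicity in $d$, and the first claim of part 1. Monotonicity in $B$ follows from $1/\kappa=\mathbb E\,e^{-B(1-\theta_1)}$. So does the second claim of part 1, because $1-\theta_1$ has density of order $x^{d/2-1}$ near $x=0$.

Comparing terms gives $M_d=M_{d+2}+\frac{B}{d+1}M'_{d+2}$. Since $M'_{d+2}\le M_{d+2}$, part 3 follows. Finally, $\Psi\to\infty$, and for each fixed $d'$ we eventually have $\Psi\ge\kappa(d',B)=\Omega_{d'}(B^{d'/2})$. This proves part 4. ∎

**Proof of Proposition 1.** We use Minty's change of variables [17]. Put $z_i=(\mathsf q_i+\mathsf k_i)/2$, $y_i=(\mathsf q_i-\mathsf k_i)/2$ and $\varphi_i=\mathsf q_i^\top\mathsf k_i/2$. Expanding both sides verifies

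$$g(i,j):=\mathsf q_i^\top(\mathsf k_j-\mathsf k_i)+\tfrac12\|z_i-z_j\|^2=\varphi_j-\varphi_i+\tfrac12\|y_i-y_j\|^2+y_i^\top z_j-y_j^\top z_i.\tag{1}$$

With $G_{ij}=e^{-B\|z_i-z_j\|^2/2}$, the sum to be bounded is $\sum_{j\le i}G_{ij}e^{Bg(i,j)}$.

**The symmetric sum is large.** Lift $z_i$ to $\theta_i=(z_i,\sqrt{1-\|z_i\|^2})\in\mathbb S^d$. Lifting does not decrease distances, so $G_{ij}\ge e^{B(\theta_i^\top\theta_j-1)}$. The kernel $e^{B(\theta^\top\theta'-1)}$ is positive semidefinite, and its average over either argument is $1/\kappa$. Apply it to $\sum_i\delta_{\theta_i}$ minus $N$ times the uniform measure. This gives

$$\Gamma:=\sum_{i,j}G_{ij}\ge N^2/\kappa.$$

**The pair can be made conditionally independent.** Let $\psi_i(\omega)=(2B/\pi)^{d/4}e^{-B\|\omega-z_i\|^2}$. Then $G_{ij}=\int_{\mathbb R^d}\psi_i\psi_j\,d\omega$. Draw $(i,j,\omega)$ with density $\psi_i(\omega)\psi_j(\omega)/\Gamma$. Given $\omega$, the indices $i$ and $j$ are independent and identically distributed. Let $V(\omega)=\mathbb E[\|z_i-\mathbb E[z_i\mid\omega]\|^2\mid\omega]$. By Jensen's inequality,

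$$B\,\mathbb EV=\tfrac B2\,\mathbb E\|z_i-z_j\|^2=\mathbb E\ln\frac1{G_{ij}}\le\ln\frac{N^2}{\Gamma}\le\ln\kappa.\tag{2}$$

**The order then costs little.** We claim that

$$\mathbb E\big[\mathbf 1[j\le i]\,e^{Bg(i,j)}\,\big|\,\omega\big]\ge(3B)^{-2r}e^{-8-4BV(\omega)/r}.\tag{3}$$

Fix $\omega$. Write $i$ and $j$ as the same non-decreasing function of independent uniform variables $U,U'\in[0,1]$. In this way $z,y,\varphi$ become functions on $[0,1]$. Let $M=\lceil B\rceil+1\le3B$, and split $[0,1]$ recursively into $M$ equal parts, for $r$ levels.

For an interval $J$ with parts $J_1,\dots,J_M$ in order, let $c$ be the mean of $z$ on $J$, and let $c+\zeta_b$ be its mean on $J_b$. Martingale increments are orthogonal, so some $J$ of length at least $M^{-(r-1)}$ satisfies

$$\frac1M\sum_b\|\zeta_b\|^2\le V/r.$$

Let $\bar y_b,\bar\varphi_b$ be the means on $J_b$, and put $\Phi_b=\bar\varphi_b+\bar y_b^\top(\zeta_b-c)$. Then $|\Phi_b|\le4$. Let $g_b$ be the mean of $g(i,j)$ given $U\in J_b$ and $U'\in J_{b-1}$. By (1), independence and convexity,

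$$\begin{aligned}g_b&\ge\Phi_{b-1}-\Phi_b+\tfrac12\|\bar y_b-\bar y_{b-1}\|^2+(\bar y_b-\bar y_{b-1})^\top(\zeta_b+\zeta_{b-1})\\&\ge\Phi_{b-1}-\Phi_b-\|\zeta_b\|^2-\|\zeta_{b-1}\|^2.\end{aligned}$$

Average over $b=2,\dots,M$. The $\Phi$ terms telescope, so some $b$ has $g_b\ge-8/B-4V/r$. The event $\{U\in J_b,\ U'\in J_{b-1}\}$ has probability at least $M^{-2r}$ and implies $j\le i$. Jensen's inequality on this event gives (3).

**Complete the proof.** Average (3) over $\omega$, using Jensen's inequality and (2). The sum is at least $\Gamma\,(3B)^{-2r}e^{-8}\kappa^{-4/r}\ge N^2/\bar\kappa$.

For the consequence, list in order the $N$ keys that can receive weight above $\rho$, and let $\mathsf q_i$ be a query that gives such weight to $\mathsf k_i$. Under either mask, a query that sees $\mathsf k_i$ sees all earlier keys. Hence $\sum_{j\le i}e^{B\mathsf q_i^\top(\mathsf k_j-\mathsf k_i)}\le1/\rho$ for each $i$. Summing over $i$ gives $N^2/\bar\kappa\le N/\rho$. ∎

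## B Proof of Proposition 2

A *bipartite constraint system* is a bipartite multigraph with edge set $E$, together with a set of allowed pairs of labels for each edge. Its value $\mathrm{val}$ is the largest number of edges satisfied by one labeling of the vertices.

**Lemma 2** *Consider such a system with at most $N$ vertices per side, degrees at most $\Delta$, and labels in $\{0,1\}^b$. Suppose*

$$d\ge16b,\qquad n\ge N+4^b|E|,\qquad\kappa(d,B)\ge N(10\Delta)^{16}(1+2B/d)^{4b}.\tag{4}$$

*In expected time polynomial in $n$ and $d$, one can construct an instance of* (P) *with $L=1$, $H=2$, $\Lambda=3$ and $k=N+|E|$ such that, under either mask,*

$$\mathrm{val}\le\mathrm{OPT}\le\mathrm{val}+2N.$$

**Proof of Lemma 2.** Put $\mu=\ln(10\Delta)$, $\xi=(10\Delta)^{-8}$, $B'=B-7\mu$ and $d'=d-6b-2$. We have $B'>0$ because $\kappa\le e^B$, and $d'+1\ge d/2$. By parts 2 and 3 of Lemma 1 and (4), $\kappa(d',B')\ge8N/\xi$.

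**Vectors for vertices and labels.** We first find $c_1,\dots,c_N\in\mathbb S^{d'}$ with

$$\sum_{x'\ne x}e^{B'(c_x^\top c_{x'}-1)}\le\xi\quad\text{for all }x.\tag{5}$$

Sample $2N$ uniform points. The total of their sums in (5) has expectation at most $4N^2/\kappa(d',B')\le N\xi/2$. Repeat until the total is at most $N\xi$, and keep $N$ points whose sums are at most $\xi$. Number the vertices on each side by $[N]$.

The greedy Gilbert–Varshamov construction gives $2^b$ binary words of length $6b$ at relative distance at least $1/4$. From these we get unit vectors $y_\alpha\in\mathbb R^{6b}$, one for each label, with $y_\alpha^\top y_{\alpha'}\le1/2$ for $\alpha\ne\alpha'$. Define unit vectors in $\mathbb R^d$ by

$$\mathsf k(x,\alpha)=\frac{(\sqrt{B'}c_x,\ 2\sqrt\mu\,y_\alpha,\ \sqrt{3\mu})}{\sqrt B},\qquad\mathsf q(x,\alpha)=\frac{(\sqrt{B'}c_x,\ -2\sqrt\mu\,y_\alpha,\ \sqrt{3\mu})}{\sqrt B}.$$

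Then

$$B\,\mathsf q(x,\alpha)^\top\mathsf k(x',\alpha')=B'c_x^\top c_{x'}+\mu(3-4y_\alpha^\top y_{\alpha'}).$$

The last term equals $-\mu$ if $\alpha=\alpha'$, and lies in $[\mu,7\mu]$ otherwise.

**The instance.** Take $d_v=1$ and $u=1$. Both heads use $v_i$ as the value. There are three kinds of items.

- For each edge $(x_1,x_2)$ and allowed pair $(\alpha_1,\alpha_2)$ there is a *constraint item* of value $0$. In head $a\in\{1,2\}$ it has query $\mathsf q(x_a,\alpha_a)$ and key $\mathsf k(x_a,\alpha_a)$.
- For each $x\in[N]$ there is an *anchor* of value $1$. In both heads it has query $0$ and key $(\sqrt{B'/B}\,c_x,0,0)$.
- The remaining items have zero queries, keys and value.

The feature vector is half the concatenation of the two queries and the two keys, so $2$-Lipschitz maps recover them. The reward is $0$ if $o_{1t}+o_{2t}\le6/5$, is $1$ if $o_{1t}+o_{2t}\ge8/5$, and is linear in between. Below, all unnormalized attention weights are divided by $e^{B'}$.

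**The optimal value is at least val.** Fix a best labeling. Place all anchors first, followed by the matching constraint item of each satisfied edge. Consider one such item in one head. The anchor of its vertex has weight $1$. Constraint items at that vertex have total weight at most $\Delta e^{-\mu}=1/10$. By (5), all other constraint items have total weight at most $\Delta e^{7\mu}\xi=1/10$. So both heads output at least $5/6$, and the item earns $1$.

**The optimal value is at most val + 2N.** Suppose two constraint items in a slate give different labels to one vertex. In the corresponding head, the later item gives weight at least $e^\mu\ge10$ to the earlier one, and total weight at most $1+\xi\le2$ to anchors. That head outputs at most $1/6$, so the later item earns $0$. Hence the constraint items with positive reward agree with one labeling and belong to distinct edges. There are at most $\mathrm{val}$ of them.

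Any other item attends uniformly. It earns a positive reward only if more than $3/5$ of the tokens it sees are anchors. It then sees fewer than $2N$ tokens, which is true of at most $2N$ tokens in a slate. ∎

Rounding all coordinates to $O(\log(nB))$ bits changes each reward by $o(1)$, so the reduction works in the usual bit model.

**Proof of Proposition 2.** We use the following consequence of the quasi-linear PCP theorem [9] and the sparsification lemma [11]. There is a constant $\epsilon_0>0$ such that, under rETH and for every $\zeta>0$, time $\exp(O(m^{1-\zeta}))$ does not suffice to distinguish satisfiable 3CNF formulas with $m$ clauses from those in which every assignment violates $\epsilon_0m$ clauses. This holds even when each variable occurs $O(1)$ times.

Given such a formula, take the least $n$ with $\Psi(n)^{1-\delta/4}\ge m$. Evaluating $\Psi$ within a constant factor is enough. Then $m=\Psi^{1-\delta/4+o(1)}$. Also $\ln n\le\Psi^{1-\delta/2}$, and $B=\Psi^{o(1)}$ by Lemma 1. We build a constraint system in one of two ways.

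**Case 1: $D\le\Psi^{\delta/8}$.** Use the incidence graph of clauses and variables. A clause is labeled by three bits. An edge requires these bits to satisfy the clause and to agree with the label of the variable. Here $N=O(m)$, $\Delta=O(1)$ and $b=3$. Since $\kappa\ge\Psi^{1-\delta/8}$, condition (4) holds for large $n$. It still holds after each edge is repeated a constant number of times.

**Case 2: $D>\Psi^{\delta/8}$.** Put $r=\lceil128/\delta\rceil$ and $g=\lceil(\kappa\Psi^{-3\delta/16})^{1/r}\rceil$. Since $\kappa\ge\Psi/\ln n\ge\Psi^{\delta/2}$, we have $g\to\infty$. Also $g=O(\Psi^{\delta/128})$.

The graph has levels $0,\dots,r$, each a copy of $[g]^r$. Vertices in levels $j-1$ and $j$ are adjacent if they agree outside digit $j$. The graph is bipartite, with $N=O(g^r)$, $\Delta=2g$ and $|E|=rg^{r+1}$.

Give each variable and each clause an independent uniform address in $[g]^r$. Each occurrence of a variable in a clause defines a path. Its vertex in level $j$ takes its first $j$ digits from the clause's address and the others from the variable's. A path uses a given edge with probability $g^{-r-1}$, and

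$$m/g^r=D\Psi^{-\delta/16+o(1)},\qquad m/g^{r+1}\ge\Psi^{\delta/32}.$$

The paths split into $O(1)$ classes, in each of which no two paths share a variable or a clause. Paths within a class are independent. By Chernoff's bound, with high probability every edge carries $O(m/g^{r+1})$ paths.

The label of a vertex holds one bit for each path through it, so $b=O(m/g^r)=o(D/B)$. An edge requires its two labels to agree on the paths that use it. If it meets level $0$, it also requires that label to give equal bits to all paths of each variable. If it meets level $r$, it requires that label to satisfy the clauses with that address. Now

$$N(10\Delta)^{16}=O(\kappa\Psi^{-\delta/16}),\qquad(1+2B/d)^{4b}=O(1),\qquad4^b=n^{o(1)},\qquad|E|\le\kappa\le\sqrt n,$$

so (4) holds.

Suppose a labeling violates a fraction $\alpha$ of the edges. Assign each variable the bit of its first path at level $0$. Every clause whose paths use only satisfied edges is then satisfied. So at most $O(\alpha rm)$ clauses are violated.

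**Complete the proof.** In both cases a satisfiable formula gives $\mathrm{val}=|E|$. A formula of the other kind gives $\mathrm{val}\le(1-\alpha)|E|$, for a constant $\alpha=\alpha(\delta)>0$. We may assume $2N\le\alpha|E|/2$, by repeating edges in Case 1 and because $g\to\infty$ in Case 2. Then $k\le2|E|$, and $k\le\Psi$ by (4).

With $\epsilon=\alpha/5$, the value of an $\epsilon$-optimal slate distinguishes the two kinds of formula. The assumed algorithm would do so in time $\exp(O(\Psi^{1-\delta/2}))\le\exp(O(m^{1-\delta/5}))$, a contradiction. ∎

## C Proof of Theorem 1

Fix $r=\lceil4/\delta\rceil$ in Proposition 1, so that $\bar\kappa\le R^{O(1/\delta)}\kappa^{1+\delta}$. Put

$$\eta=R^{-3},\qquad k_\ell=\eta k\,(\eta e^{-2B})^{L-\ell}\quad(0\le\ell\le L).$$

The *rank* of a token in a slate is its position when the slate's tokens are ordered by slot. Both phases rely on the following lemma, which allows us to ignore tokens of very low rank.

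**Lemma 3 (Stability)** *Let $S$ be a slate. For $t\in S$, suppose that $\|\tilde h^0_t-h^0_t\|\le\eta$ and $\tilde h^\ell_t=\phi_\ell(\tilde h^{\ell-1}_t,(\tilde o_{at})_a)$. Suppose also that, whenever $t$ has rank at least $k_0$, the vector $\tilde o_{at}$ is within $\eta$ of the output of head $a$ on the states $(\tilde h^{\ell-1}_{t'})_{t'\in S}$. Then*

$$\Big|F(S)-\sum_{t\in S}f(\tilde h^L_t)\Big|\le\epsilon k/10.$$

**Proof of Lemma 3.** We show by induction that tokens of rank at least $k_\ell$ satisfy $\|h^\ell_t-\tilde h^\ell_t\|\le E_\ell:=(11HB\Lambda^2)^\ell\eta$.

Such a token sees at least $k_\ell$ tokens. Under either set of states, it gives total attention at most $e^{2B}k_{\ell-1}/k_\ell=\eta$ to tokens of rank below $k_{\ell-1}$. Deleting those tokens changes each of the two outputs by at most $2\eta$.

On the remaining tokens, logits differ by at most $2B\Lambda E_{\ell-1}$ and values by at most $\Lambda E_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Therefore $\|o_{at}-\tilde o_{at}\|\le5B\Lambda E_{\ell-1}+5\eta$, and applying $\phi_\ell$ completes the induction.

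The total error in rewards is at most $k\Lambda E_L+2k_L\le\epsilon k/10$. ∎

### C.1 Phase One (Retrieval)

Let $\mathrm{OPT}(I)$ be the optimal value over slates whose items lie in $I$.

**Proposition 3 (Phase One)** *After preprocessing in time $\tilde O(n)$, one can find for any user a set $I\subseteq[n]$ with $|I|\le kR^{O(Hd)}$ such that $\mathrm{OPT}(I)\ge\mathrm{OPT}-\epsilon k/10$ with probability at least $9/10$. The expected time is $\tilde O(n^{1-\eta^2/112}+k\sqrt n\,R^{O(Hd)})$.*

**Proof of Proposition 3.** Let $\eta'=\eta/4$. Divide feature space into cubes of diameter $\eta'$. By comparing volumes, at most $(9/\eta')^{2Hd}$ cubes meet the unit ball. Add two coordinates that make all $v_i$ and $u$ unit vectors without changing the scores $v_i^\top u$.

Hash each $v_i$ to its signs against $b=\lceil\frac12\log_2n\rceil$ random hyperplanes. Put items with the same cube and hash in one bucket. Each hyperplane separates $v_i$ from $u$ with probability $\arccos(v_i^\top u)/\pi$ [6]. If a bucket's hash differs from that of $u$ in $j$ places, its *estimate* is $\cos(\pi j/b)$.

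Call an item *accurate* if its score is within $\eta'$ of its bucket's estimate. By Hoeffding's inequality, each item is inaccurate with probability at most

$$2e^{-2b\eta'^2/\pi^2}\le\rho:=2n^{-\eta^2/112}.$$

Scan each bucket, computing exact scores, until $k$ accurate items have been collected or the bucket is exhausted. This examines at most $k$ accurate items per bucket, and at most $\rho n$ inaccurate items in expectation. Repeat with $\lceil\log_2(10k)\rceil$ independent tables. If $\rho>1/2$, collect the whole catalog instead. Finally, group the collected items by cube and by $\lfloor v_i^\top u/\eta'\rfloor$, and let $I$ keep up to $k$ from each group. The bounds on size and time follow.

Fix an optimal slate. With probability at least $9/10$, each of its items is collected or is accurate in some table. Each such item $i$ is either collected, or there are $k$ collected items in its cube with scores within $2\eta'$ of its own. After grouping, either $i\in I$, or $I$ has $k$ items in the cube of $i$ with scores within $3\eta'$ of its own.

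We can therefore replace the missing items one at a time by unused items of $I$, keeping their slots. Each initial state moves by at most $\eta$. Apply Lemma 3, with $\tilde h$ the states of the new slate. ∎

### C.2 Phase Two (Ranking)

**Proposition 4 (Phase Two)** *For any non-empty $I$, one can find a slate $S$ with $F(S)\ge\mathrm{OPT}(I)-\epsilon k/2$ in expected time $(2k|I|)^{\bar\kappa R^{O(1)}}$.*

Let $\mathcal T=I\times[k]$. For a small universal constant $c_1>0$, set

$$\beta=\frac\eta{18},\quad\lambda=k_0e^{-B},\quad A=\ln\frac{4ke^B}\lambda,\quad\tau=\Big(\frac{c_1\beta}{HLA}\Big)^5,\quad m=\Big\lceil\frac{20\bar\kappa A}\tau\Big\rceil.$$

Both $A$ and $1/\tau$ are at most $R^{O(1)}$, independently of $k$, and $A\ge B$. If $k<1/\tau$, we enumerate all slates. Assume from now on that $k\ge1/\tau$. The proof has four steps.

1. **Uniform Concentration:** Random sums of small pieces preserve attention for all queries and prefixes at once.
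2. **Sketches:** A small weighted sample determines the rewards of any slate consistent with it.
3. **Convex Relaxation:** Given the sample, we optimize over consistent fractional slates.
4. **Rounding:** We convert a fractional slate into a slate while keeping consistency.

### C.3 Step 1: Uniform Concentration

Suppose each $t\in\mathcal T$ has a key $\mathsf k_t\in\mathbb B^d$ and a value $\mathsf v_t$ of norm at most $1$. A *test* is a triple $\omega=(\mathsf q,s,N)$ with $\mathsf q\in\mathbb B^d$, $s\in[k]$ and normalizer $N>0$. For $x\in\mathbb R^{\mathcal T}$, put

$$T_\omega(x)=\frac1N\sum_{t:\ \mathrm{slot}(t)\le s}x_t\,e^{B\mathsf q^\top\mathsf k_t}\,(1,\mathsf v_t),$$

and let $m_\omega(x)$ be its first coordinate. For a finite family of tests, write

$$\|x\|_T=\max_\omega\|T_\omega(x)\|,\qquad\mathrm{mass}(x)=\max_\omega m_\omega(x).$$

If $x\ge0$, then $\mathrm{mass}(x)\le\|x\|_T\le\sqrt2\,\mathrm{mass}(x)$.

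**Lemma 4** *There are universal constants $c_0,C_0>0$ such that the following holds. Suppose all normalizers are within a factor $e^A$ of each other, where $A\ge B$. Let $X=\sum_gX_g$ be a finite sum of independent non-negative random vectors. Suppose that $\mathrm{mass}(\mathbb EX)\le2$, and that always $\mathrm{mass}(X_g)\le\tau'$, where $0<\tau'\le c_0/A^3$. Then*

$$\mathbb E\|X-\mathbb EX\|_T\le C_0(A^3\tau')^{1/4}.$$

**Proof of Lemma 4.** We use two standard results.

- *Dual Sudakov inequality* [14, Section 3.3]. For a seminorm $\|\cdot\|_*$ on $\mathbb R^d$ and a standard Gaussian vector $Z$, the ball $\mathbb B^d$ is covered by $2\exp(O((\mathbb E\|Z\|_*/\rho)^2))$ balls of $\|\cdot\|_*$-radius $\rho$.
- *Hoeffding's inequality in Hilbert space* [18, Theorem 3.5]. For independent uniform signs $\chi_g$, we have $\Pr[\|\sum_g\chi_gb_g\|\ge x]\le2\exp(-x^2/(2\sum_g\|b_g\|^2))$.

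Let $\gamma=(A^3\tau')^{1/4}$. Condition on the $X_g$, and let $M=\mathrm{mass}(X)$. We will show that

$$\mathbb E_\chi\Big\|\sum_g\chi_gX_g\Big\|_T=O(\gamma(1+M)).\tag{6}$$

Tests with $m_\omega(X)\le\gamma M$ contribute at most $\sqrt2\gamma M$, so we discard them. For each other test, let $P(\mathsf q,s)$ be the probability vector proportional to $X_te^{B\mathsf q^\top\mathsf k_t}$ on slots up to $s$. We partition these tests into classes on which $P$ is nearly constant.

**Partition by prefix.** Let $\mu_s$ be the sum of $X_t$ over slots up to $s$. It is within a factor $e^B$ of $Nm_\omega(X)$. Hence its values on the remaining tests lie within a factor $e^{3A}/\gamma$ of each other. Split them into $\exp(O(A/\gamma))$ groups, in each of which $\mu_s$ varies by a factor of at most $1+\gamma e^{-2B}$. If $s_0$ is the least slot in a group, the tokens after $s_0$ have probability at most $\gamma$. So $\|P(\mathsf q,s)-P(\mathsf q,s_0)\|_1\le2\gamma$.

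**Partition by query.** Fix a group. Let $\pi=P(0,s_0)$ and $\|y\|_*=(\sum_t\pi_t|y^\top\mathsf k_t|^{2B})^{1/(2B)}$. Then $\mathbb E\|Z\|_*\le\sqrt{2B}$. For every $\mathsf q\in\mathbb B^d$ we have $P(\mathsf q,s_0)\le e^{2B}\pi$, so Hölder's inequality gives

$$\sum_tP_t(\mathsf q,s_0)\,|y^\top\mathsf k_t|\le e\,\|y\|_*.$$

Differentiating softmax along the segment from $\mathsf q$ to $\mathsf q'$ now yields

$$\|P(\mathsf q,s_0)-P(\mathsf q',s_0)\|_1\le2eB\,\|\mathsf q-\mathsf q'\|_*.$$

Apply the dual Sudakov inequality with $\rho=\gamma/(4eB)$. In total we obtain $\exp(O(A^3/\gamma^2))$ classes, and on each the vectors $P$ have $\ell_1$-diameter at most $5\gamma$.

**Bound the maximum.** In each class choose the test $\omega'$ with the largest $m_{\omega'}(X)$. Let $Y=\sum_g\chi_gX_g$, so that $|Y_t|\le X_t$. Since

$$T_\omega(Y)=m_\omega(X)\sum_{t:X_t>0}P_t(\mathsf q,s)\,\frac{Y_t}{X_t}\,(1,\mathsf v_t),$$

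every $\omega$ in the class satisfies $\|T_\omega(Y)\|\le\|T_{\omega'}(Y)\|+5\sqrt2\gamma M$. Also $\sum_g\|T_{\omega'}(X_g)\|^2\le2\tau'M$. By Hoeffding's inequality and a union bound, the expected maximum of $\|T_{\omega'}(Y)\|$ over the chosen tests is $O(\sqrt{\tau'MA^3}/\gamma)=O(\gamma\sqrt M)$. This proves (6).

We finish as in [20]. Let $\Delta=\mathbb E\|X-\mathbb EX\|_T$. Symmetrization, (6) and $\mathbb EM\le2+\Delta$ give $\Delta\le O(\gamma)(3+\Delta)$. For small $c_0$ this implies $\Delta=O(\gamma)$. ∎

### C.4 Step 2: Sketches

A *sketch* $w$ consists of one vector $w_a\in\{0,1,\dots,k\}^{\mathcal T}$ for each of the $HL$ heads, with at most $m$ non-zero entries in each.

A sketch defines surrogate states for all $t\in\mathcal T$, one layer at a time, starting from $\tilde h^0_t=h^0_t$. For a head $a$ of layer $\ell$, compute $\tilde W_a$ and $\tilde{\mathsf v}_{at}$ from the states $\tilde h^{\ell-1}$, and put

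$$U_{at}(x)=\big(Z_{at}(x),Y_{at}(x)\big)=\sum_{t'\in\mathcal T}x_{t'}\tilde W_a(t,t')\,(1,\tilde{\mathsf v}_{at'}).$$

Set $\tilde o_{at}=Y_{at}(w_a)/Z_{at}(w_a)$, or $0$ if the denominator vanishes. Then set $\tilde h^\ell_t=\phi_\ell(\tilde h^{\ell-1}_t,(\tilde o_{at})_a)$. Write $\tilde f_t=f(\tilde h^L_t)$ and $N_{at}=Z_{at}(w_a)+\lambda$.

- A vector $x$ is *$\alpha$-consistent* with $w$ if $\|U_{at}(x)-U_{at}(w_a)\|\le\alpha N_{at}$ for all $a$ and all $t\in\mathcal T$.
- A token $t'$ is *heavy* if $\tilde W_a(t,t')>\tau N_{at}$ for some $a$ and $t$. Otherwise it is *light*.

**Lemma 5** *If $S$ is a slate and $\mathbf 1_S$ is $3\beta$-consistent with $w$, then $|F(S)-\sum_{t\in S}\tilde f_t|\le\epsilon k/10$.*

**Proof of Lemma 5.** Let $t\in S$ have rank at least $k_0$, and let $Z=Z_{at}(\mathbf 1_S)$. Then $Z\ge\lambda$. Consistency gives $N_{at}\le Z+\lambda+3\beta N_{at}$, so $N_{at}\le3Z$. Thus $\|U_{at}(\mathbf 1_S)-U_{at}(w_a)\|\le9\beta Z$, and in particular $Z_{at}(w_a)>0$. Since $\|\tilde o_{at}\|\le1$,

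$$\big\|Y_{at}(\mathbf 1_S)/Z-\tilde o_{at}\big\|\le18\beta=\eta.$$

Apply Lemma 3. ∎

**Lemma 6** *For every slate $S^*\subseteq\mathcal T$ there is a sketch with which $\mathbf 1_{S^*}$ is $\beta$-consistent, and for which $S^*$ has at most $HLm$ heavy tokens.*

**Proof of Lemma 6.** Choose the $w_a$ in order of layers. When we reach head $a$, both $\tilde W_a$ and $U_{at}$ are already determined. Put $N^*_t=Z_{at}(\mathbf 1_{S^*})+\lambda$, which lies in $[\lambda,2ke^B]$. For $t'\in S^*$, define

$$\sigma_{t'}=\max_{t\in\mathcal T}\tilde W_a(t,t')/N^*_t.$$

By Proposition 1, at most $\bar\kappa/\rho$ tokens of $S^*$ have $\sigma_{t'}>\rho$. Since $|S^*|\le k$ and $\sigma_{t'}\le e^B/\lambda$,

$$\sum_{t'\in S^*}\sigma_{t'}\le1+\int_{1/k}^{e^B/\lambda}\frac{\bar\kappa}\rho\,d\rho\le2\bar\kappa A.$$

Let $g_{t'}=\min\{k,\max\{1,\lfloor\tau/\sigma_{t'}\rfloor\}\}$. Independently for each $t'\in S^*$, give $t'$ weight $g_{t'}$ with probability $1/g_{t'}$, and weight $0$ otherwise. The resulting vector $w_a$ has mean $\mathbf 1_{S^*}$. Because $1/g_{t'}\le1/k+2\sigma_{t'}/\tau$, its expected support size is at most $5\bar\kappa A/\tau\le m/4$.

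Each $U_{at}/N^*_t$ is a test, with $s=k$ if the head is unmasked. Entries with $g_{t'}=1$ are deterministic, and every other entry has mass at most $\tau$. Applied to the latter entries, Lemma 4 gives

$$\mathbb E\max_t\frac{\|U_{at}(w_a)-U_{at}(\mathbf 1_{S^*})\|}{N^*_t}\le\frac\beta8.$$

By Markov's inequality, some outcome has support size at most $m$ and deviation at most $\beta/2$. For this outcome $N_{at}\ge N^*_t/2$, which gives $\beta$-consistency. A token of $S^*$ that is heavy because of head $a$ has $\sigma_{t'}>\tau/2$. There are at most $2\bar\kappa/\tau\le m$ such tokens. ∎

### C.5 Step 3: Convex Relaxation

View tokens as edges between items and slots. A *fractional slate* is a non-negative vector on $\mathcal T$ with sum at most $1$ at each vertex. For a sketch $w$ and a set $G$ of at most $HLm$ heavy tokens, consider

$$\begin{aligned}\max\quad&\textstyle\sum_t\tilde f_tx_t\\\text{s.t.}\quad&x\text{ is a fractional slate},\\&x_t=\mathbf 1[t\in G]\text{ for every heavy }t,\\&x\text{ is }\beta\text{-consistent with }w.\end{aligned}\tag{$\mathsf P(w,G)$}$$

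This is a second-order cone program of polynomial size. In time polynomial in $|\mathcal T|$ and $R$, standard convex optimization either reports infeasibility or solves it with error $\beta/2$ in consistency and $\beta k/2$ in the objective. The linear constraints are kept exactly.

Round the entries down to multiples of $2^{-J}$, where $J=\lceil\log_2(4|\mathcal T|/\beta)\rceil$. Only light entries change. We obtain a $2\beta$-consistent fractional slate $x$, integral on heavy tokens, whose objective is at least the optimum of $\mathsf P(w,G)$ minus $\beta k$.

### C.6 Step 4: Rounding

**Lemma 7** *From such an $x$, one can find in expected polynomial time a slate $S$ such that $\mathbf 1_S$ is $3\beta$-consistent with $w$ and $\sum_{t\in S}\tilde f_t\ge\sum_t\tilde f_tx_t-\beta k$.*

**Proof of Lemma 7.** Each head gives a family of tests $U_{at}/N_{at}$. Consistency of $x$ implies $\lambda\le N_{at}\le4ke^B$, so the normalizers are within a factor $e^A$. Add one more family, consisting of the single test $y\mapsto\frac1k\sum_ty_t(1,\tilde f_t)$.

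In this proof, $\|\cdot\|_T$ and mass are maxima over all $HL+1$ families. Lemma 4 then holds with an extra factor $HL+1$. Each light token has mass at most $\tau$, and $\mathrm{mass}(x)\le1+2\beta$. It suffices to find $S$ with $\|\mathbf 1_S-x\|_T\le\beta$.

For $j=J,\dots,1$, we turn a fractional slate $x$ with entries in $2^{-j}\mathbb Z$ and mass at most $2$ into a fractional slate $x'$ with entries in $2^{-j+1}\mathbb Z$. Put $\tau_j=2^{-j}\tau$ and $b_j=\lceil\tau_j^{-1/5}\rceil$.

Let $O$ be the set of edges $t$ for which $2^jx_t$ is odd. These edges are light, and $2^{-j}\mathbf 1_O\le x$. At each vertex, pair up the incident edges of $O$, leaving at most one unpaired. The pairing splits $O$ into open and closed trails. Closed trails have even length, because the graph is bipartite. Now make two random choices.

1. **Cut.** Divide each trail into segments of $b_j$ consecutive edges and a shorter remainder. From each full segment, independently choose one uniform edge. Let $K$ be the set of chosen edges.
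2. **Alternate.** Removing $K$ leaves pieces of at most $3b_j$ edges, each an open trail or an even closed trail. Color each piece alternately with two colors, and independently select one of its colors uniformly. Let $Q$ be the set of selected edges.

Set $x'=x-2^{-j}\mathbf 1_O+2^{-j+1}\mathbf 1_Q$.

**Feasibility.** The entries of $x'$ are non-negative multiples of $2^{-j+1}$. Of two edges paired at a vertex, at most one lies in $Q$, so the pair does not increase the sum at that vertex. An unpaired edge increases the sum by at most $2^{-j}$. In that case the sum was an odd multiple of $2^{-j}$, and hence at most $1-2^{-j}$. So $x'$ is a fractional slate.

**Error.** We have

$$x'-x=-2^{-j}\mathbf 1_K+2^{-j+1}\big(\mathbf 1_Q-\mathbb E[\mathbf 1_Q\mid K]\big).$$

The vector $2^{-j}\mathbf 1_K$ is a sum of independent vectors of mass at most $\tau_j$. Its mean is at most $x/b_j$, and so has norm at most $2\sqrt2\,\tau_j^{1/5}$. Given $K$, the vector $2^{-j+1}\mathbf 1_Q$ is a sum of independent vectors of mass at most $6b_j\tau_j\le12\tau_j^{4/5}$, and its mean is at most $x$. Two applications of Lemma 4 give

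$$\mathbb E\|x'-x\|_T\le C_1HLA\,\tau_j^{1/5}$$

for a universal constant $C_1$.

Repeat the two choices until the error is at most twice this bound. The error can be computed in polynomial time, and at most two trials are needed in expectation. The errors of all rounds sum to at most $14C_1HLA\,\tau^{1/5}$, which is at most $\beta$ for small $c_1$. In particular, the mass stays below $2$ throughout. The final vector is integral, so it is the indicator of a slate. ∎

### C.7 Completing the Proof

**Proof of Proposition 4.** Enumerate all pairs $(w,G)$, and apply Steps 3 and 4 to each. Return the resulting slate with the largest true value $F$.

**Performance Guarantee:** Let $S^*$ attain $\mathrm{OPT}(I)$. Take the sketch $w$ from Lemma 6, and let $G$ be the set of heavy tokens of $S^*$. Then $\mathbf 1_{S^*}$ is feasible for $\mathsf P(w,G)$. By Lemmas 5 and 7, the slate $S$ obtained for this pair satisfies

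$$F(S)\ge\sum_{t\in S}\tilde f_t-\frac{\epsilon k}{10}\ge\sum_{t\in S^*}\tilde f_t-2\beta k-\frac{\epsilon k}{10}\ge F(S^*)-\frac{\epsilon k}2.$$

**Runtime Analysis:** There are at most $(1+k|\mathcal T|)^{2HLm}$ pairs, and $HLm\le\bar\kappa R^{O(1)}$. Each pair takes expected time polynomial in $|\mathcal T|$ and $R$. ∎

**Proof of Theorem 1.** If $d>\ln n$, take $I=[n]$. Otherwise obtain $I$ from Proposition 3. In both cases $\ln|I|\le\ln k+R^{O(1)}D$. Proposition 4 then returns a slate that is $\epsilon$-optimal with probability at least $9/10$, and its runtime is within the second term of the theorem. The runtime of retrieval is also within the stated bound, because $\sqrt n\,x\le n^{3/4}+x^3$ for $x=kR^{O(Hd)}$. ∎

## D Proof of Theorem 2

**Proof of Theorem 2 (a).** By Lemma 1, $B=(\ln n)^{o(1)}$, and hence $R=(\ln n)^{o(1)}$. The first term in Theorem 1 is therefore $n/\exp((\ln n)^{1-o(1)})$. The exponent in the second term is at most

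$$(\ln n)^{o(1)}\,\Psi^{1+\delta}\le(\ln n)^{1-\delta^2+o(1)},$$

so that term is $n^{o(1)}$. ∎

**Proof of Theorem 2 (b).** A transformer of sharpness $B'\le B$ is also one of sharpness $B$, after its queries are scaled by $B'/B$. The capacity is continuous in $B$, and $D\kappa(d,1)\le e\ln n$. For large $n$ we may therefore lower $B$ until

$$(\ln n)^{1+\delta}\le\Psi\le3(\ln n)^{1+\delta}.$$

Proposition 2 now applies, and its instances have $k\le\Psi=(\ln n)^{O(1)}$. They have a single user, so polynomial-time preprocessing counts as part of the algorithm that it rules out. ∎
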